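# Sharp Stability and Escape of Mass in Iterative Gaussianization

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative Gaussianization approximates an unnormalized density by alternating rotations with mean-field variational inference (MFVI). Chen and Liu proved that the standard Gaussian is the only target on which MFVI gains nothing under almost every rotation. We prove a quantitative version with the optimal exponent. Under their assumptions, an average gain of $\delta$ forces the variance of the log-density ratio to be $O(\delta^\kappa)$, where $\kappa=\min\{1/2,\,2/(d+1)\}$, up to a logarithmic factor when $d\le 3$. Under a Poincaré inequality, the KL divergence obeys the same bound. We also find exactly which sets of rotations characterize the Gaussian, assuming only finite KL divergence.

We then turn to the iterates. Their log-densities converge, as distributions, to the Gaussian log-density minus a constant. This constant need not vanish. In every sufficiently large dimension there are smooth targets, arbitrarily close to the Gaussian, for which the exact algorithm with Haar rotations almost surely sends positive mass to infinity.

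## 1 Introduction

Variational inference replaces a sampling problem by an optimization over tractable distributions (Blei et al., 2017). Its mean-field version uses product measures, which are convenient but cannot represent dependence. Chen and Liu (2025) address this limitation by *iterative Gaussianization*. Each iteration rotates the current target, solves an MFVI problem, and pulls the target back through the fitted coordinatewise map. The KL divergence from the standard Gaussian $\gamma$ to the transformed target never increases.

Their main theoretical result identifies the fixed points. If a target with polynomially growing log-density and score admits no MFVI improvement under almost every rotation, then it equals $\gamma$. They also show that the expected improvement tends to zero along the iteration. These statements do not combine into a convergence theorem, because the first concerns an improvement that is exactly zero. Two questions remain: *How close to Gaussian is a target whose improvement is small, and does the iteration actually reach its unique fixed point?*

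We answer the first question with a Hölder estimate whose exponent is optimal in every dimension $d\ge2$. The answer to the second is negative in general. Our contributions are the following.

1. We bound the distance to Gaussianity by a power of the averaged MFVI improvement, and find the best power for each integer degree of smoothness (Theorem 3.1). The case of zero improvement is the theorem of Chen and Liu.

2. We remove the smoothness and growth assumptions from their characterization, and replace "almost every rotation" by a necessary and sufficient condition (Theorem 3.2).

3. We show that the scores of the iterates converge to the Gaussian score as distributions (Proposition 4.1), but that the iterates can almost surely fail to converge to $\gamma$, even weakly (Theorem 4.2). The failure occurs with Haar rotations and with every MFVI problem solved to global optimality.

Section 2 sets up notation and reviews earlier work. Section 3 treats stationarity for a fixed target, Section 4 treats the iteration, and Section 5 lists open cases. All proofs are in the appendices.

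## 2 Rotated MFVI and its improvement

Let $d\ge2$ and $\gamma=\mathcal N(0,I_d)$, and let $\varphi$ be the standard normal density on $\mathbb R$. Distributions are identified with their normalized densities, and $\#$ denotes pushforward. Let $\mathcal P_{\rm prod}$ be the set of product measures with positive $C^1$ densities. Each equals $F\#\gamma$ for a unique increasing coordinatewise $C^2$-diffeomorphism $F$. We consider targets with
$$L(p):=\mathrm{KL}(\gamma\,\|\,p)<\infty .$$

### 2.1 The iteration

Put $p^{(0)}=p$. At step $k$, choose $R_k\in O(d)$, let $F_k\#\gamma$ minimize $\mathrm{KL}(\cdot\,\|\,R_k\#p^{(k-1)})$ over $\mathcal P_{\rm prod}$, and set
$$p^{(k)}=F_k^{-1}\#R_k\#p^{(k-1)},\qquad T_k=R_1^\top\circ F_1\circ\cdots\circ R_k^\top\circ F_k,\qquad q^{(k)}=T_k\#\gamma .$$
Ties are broken by any measurable rule depending on $R_1,\dots,R_k$. The losses $L_k=L(p^{(k)})=\mathrm{KL}(q^{(k)}\|p)$ decrease to a limit $L_\infty$.

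The MFVI improvement, its Haar average, and its greedy version are
$$\Delta(p)=L(p)-\inf_{q\in\mathcal P_{\rm prod}}\mathrm{KL}(q\|p),\qquad \bar\Delta(p)=\mathbb E_R\,\Delta(R\#p),\qquad \Delta^*(p)=\sup_R\Delta(R\#p).$$
Thus $L_{k-1}-L_k=\Delta(R_k\#p^{(k-1)})$.

### 2.2 Projections of the log-density ratio

Define
$$f=\log(p/\gamma)+L(p),\qquad V(p)=\mathbb E_\gamma f^2,\qquad g_\theta(t)=\mathbb E_\gamma[f(x)\mid\theta^\top x=t]\quad(|\theta|=1).$$
Then $\mathbb E_\gamma f=0$ and $L(p)=\log\mathbb E_\gamma e^f$. The quantity $V(p)$ is the variance of $\log(p/\gamma)$ under $\gamma$, and it vanishes only for $p=\gamma$. The projection of the signed measure $\mu=f\gamma$ on $\theta$ has density $g_\theta\varphi$, so
$$\hat\mu(t\theta)=\widehat{g_\theta\varphi}(t).\tag{1}$$
The following lemma, proved in Appendix A, compares these projections with the improvement.

**Lemma 2.1.** *Let $R\in O(d)$ have rows $\theta_1,\dots,\theta_d$.*

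*(a) For every $i$ and every measurable $\psi:\mathbb R\to[-\frac14,\frac14]$, we have $\Delta(R\#p)\ge\int(g_{\theta_i}\psi-\psi^2)\varphi$.*

*(b) If $\|f\|_\infty\le3^{-d}$, then $\Delta(R\#p)\le2\sum_i\int g_{\theta_i}^2\varphi$ and $L(p)\ge V(p)/4$.*

### 2.3 Related work

**Rotated MFVI.** We strengthen Theorem 3.1 and Proposition 3.2 of Chen and Liu (2025). They also prove a contraction estimate for Gaussian targets. Their Appendix C.4 bounds an infinitesimal analogue of $\bar\Delta$ from below, assuming that the relative score is concentrated on low Hermite degrees. The constant there decays exponentially in the degree. That analogue is the averaged projected Fisher information, and Lacker (2026) shows that projected Fisher information bounds $\Delta$ from above for strongly log-concave targets. Sheng et al. (2025) prove mode collapse for a single MFVI problem and propose rotations as a remedy. In Theorem 4.2, a mode stays lost through infinitely many random rotations.

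**Gaussianization from samples.** The scheme of Chen and Gopinath (2000) and Laparra et al. (2011) matches marginals instead of solving an MFVI problem. Draxler et al. (2023) study its rate on Gaussian inputs. Thurin et al. (2026) prove Łojasiewicz inequalities for slice matching and control the constants along Gaussian trajectories. They emphasize the difficulty of such control in general. For rotated MFVI, our results show that it can fail.

**Cramér–Wold theorems and the Radon transform.** The map $f\mapsto(g_\theta)$ is the Gaussian Radon transform (Holmes and Sengupta, 2012). Combining the Fourier slice identity with Sobolev interpolation is classical in tomography (Natterer, 1986). The additional work in Theorem 3.1 concerns the nonlinear functional $\Delta$ and the Gaussian weight, which changes the optimal exponent. Stability estimates for projections in Wasserstein distance appear in Bobkov and Götze (2024) and arXiv:2612.32456. The algebraic condition in Theorem 3.2, and the moment argument behind it, come from the sharp Cramér–Wold theorem of Cuesta-Albertos et al. (2007).

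## 3 Quantitative stationarity

### 3.1 Stability of the stationary point

Fix an integer $s\ge1$ and constants $c>0$ and $m\ge\max\{2,s\}$. Let $\mathcal S(s,c,m)$ consist of the densities for which $\log p$ is $C^s$ and all its partial derivatives of orders $0,\dots,s$ are bounded in absolute value by $c(1+|x|^m)$. The growth and smoothness assumptions of Chen and Liu are the case $s=1$.

**Theorem 3.1 (Sharp stability).** *Let*
$$\kappa=\min\Big\{\frac12,\ \frac{2s}{2s+d-1}\Big\}.$$
*There are $C>0$ and $b\ge0$, depending only on $(d,s,c,m)$, with $b=0$ if $d>2s+1$, such that the following hold.*

*(a) Every $p\in\mathcal S(s,c,m)$ satisfies*
$$V(p)\le C\,\bar\Delta(p)^{\kappa}\,\log^b\!\big(e+1/\bar\Delta(p)\big),$$
*where the right side is read as $0$ if $\bar\Delta(p)=0$.*

*(b) If in addition $\mathrm{Var}_p\psi\le c\,\mathbb E_p|\nabla\psi|^2$ for all bounded locally Lipschitz $\psi$, then $\mathrm{KL}(\gamma\|p)$ satisfies the same bound.*

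*(c) If $c$ is large enough in terms of $(d,s)$, there are $p_n\in\mathcal S(s,c,m)$ satisfying the hypothesis of (b) such that $0<\delta_n:=\Delta^*(p_n)\to0$ and*
$$\min\{V(p_n),\mathrm{KL}(\gamma\|p_n)\}\ge C^{-1}\delta_n^\kappa\,\log^{-b}(e+1/\delta_n).$$

See Appendix B.1 for the proof.

Since $\bar\Delta\le\Delta^*$, the exponent is optimal for both random and greedy rotations. The two terms in $\kappa$ have different sources. Rapid radial oscillations nearly cancel on every hyperplane, which gives $2s/(2s+d-1)$. Angular oscillations far from the origin are nearly invisible however smooth the target is, which gives $1/2$. In particular, a Polyak–Łojasiewicz inequality $L(p)\le C\Delta^*(p)$ fails on these classes for every $s$.

### 3.2 Which rotations characterize the Gaussian

Call a nonempty set $\mathcal R\subset O(d)$ *determining* if $\gamma$ is the only density with $L(p)<\infty$ and $\Delta(R\#p)=0$ for all $R\in\mathcal R$.

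**Theorem 3.2 (Determining sets).** *A nonempty set $\mathcal R$ is determining if and only if no nonzero homogeneous polynomial vanishes on all rows of all matrices in $\mathcal R$. If $\mathcal R$ is not determining, the non-Gaussian stationary target can be taken smooth and strongly log-concave.*

Appendix B.2 contains the proof.

Every set of positive Haar measure is therefore determining, and no finite set is. Hence, if $p\ne\gamma$, a single Haar rotation gives a strict improvement almost surely. This applies to every iterate, because the only hypothesis, finiteness of $L$, is inherited by $p^{(k)}$.

## 4 Long-run behavior of the iteration

### 4.1 Convergence of the log-densities

The constants in Theorem 3.1 depend on regularity that the iterates may lose. In a weaker topology no regularity is needed.

**Proposition 4.1.** *Let $L(p)<\infty$, and suppose the MFVI minimizers exist. Let the rotations be independent and Haar distributed, or chosen to maximize the improvement. Then almost surely*
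$$\log p^{(k)}\to\log\gamma-L_\infty\qquad\text{and}\qquad\nabla\log p^{(k)}\to\nabla\log\gamma$$
*in the sense of distributions on $\mathbb R^d$.*

This is proved in Appendix C.1. We next show that $L_\infty$ can be positive.

### 4.2 Escape of mass

Fix a smooth, even, $\pi$-periodic function $h:\mathbb R\to[0,1]$ that is nondecreasing on $[0,\pi/2]$, equals $0$ on $[0,\pi/4]$, and equals $1$ on $[3\pi/8,\pi/2]$. Put
$$\Lambda=e^d,\qquad N(y)=|y|\,\Lambda^{h(\arg y)}\quad(y\in\mathbb R^2).$$
Let $Q$ be a smooth function on $\mathbb R^2$ equal to $\frac12N(y/\Lambda)^2$ for $|y|\ge1$. Write $x=(y,z)\in\mathbb R^2\times\mathbb R^{d-2}$, and let $\nu$ be the density proportional to $\exp(-Q(y)-\sqrt{1+|z|^2})$. For $0<\alpha\le1/10$ and $M\ge0$, define
$$p_{\alpha,M}=(1-\alpha-\alpha^2)\,\gamma+\alpha^2\,\nu+\alpha\,\nu(\cdot-Me_d).$$
This density is smooth and positive. Its logarithm grows at most quadratically and its score at most linearly, so it meets the assumptions of Chen and Liu. Moreover,
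$$L(p_{\alpha,M})\le-\log(1-\alpha-\alpha^2)<1/8.\tag{2}$$

**Theorem 4.2 (Escape of mass).** *There is a constant $d_0$ such that the following holds for all $d\ge d_0$. Run the iteration on $p=p_{\alpha,M}$ with independent Haar rotations, and let*
$$\mathcal E=\{x:\ |T_k^{-1}(x)|\to\infty\}.$$

*(a) Almost surely, every MFVI subproblem has a minimizer in $\mathcal P_{\rm prod}$.*

*(b) Almost surely $p(\mathcal E)>0$. Consequently no subsequence of $(p^{(k)})$ is tight, and*
$$\liminf_k\mathrm{TV}(q^{(k)},p)\ge p(\mathcal E),\qquad L_\infty\ge-\log(1-p(\mathcal E))>0.$$

*(c) For fixed $d$, $\alpha$ and $\varepsilon>0$, we have $\mathbb P(p(\mathcal E)\ge\alpha-\varepsilon)\to1$ as $M\to\infty$.*

The proof occupies Appendix C.2.

Letting $\alpha\to0$ shows that the unique stationary point is not even locally attracting in KL divergence. By (2) and (c), we can choose $\alpha$ small and then $M$ large so that, with probability close to one, the entire infinite run removes only an arbitrarily small fraction of the initial loss.

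The mechanism lies in the tails. Far from the origin, each $F_k$ is close to a diagonal linear map whose slopes are governed by a Markov chain on $2\times d$ matrices. At almost every step, some axis meets a direction where $h=1$, and $F_k^{-1}$ stretches that axis by about $\Lambda$. The error of the linear approximation grows by only about $\sqrt\Lambda$ per step. A point that starts far enough out therefore outruns the error forever.

## 5 Conclusions

The characterization of the Gaussian by rotated MFVI is stable, with the optimal exponent given in Theorem 3.1. Nevertheless, it does not imply convergence of iterative Gaussianization. A convergence theorem for Haar rotations must restrict the targets further or modify the update.

We have not optimized $d_0$ or tracked the dimension dependence of the constants in Theorem 3.1. Our counterexample does not settle convergence in small dimensions, for log-concave targets, or under greedy and PCA rotations.

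## Appendix A Proof of Lemma 2.1

By rotation invariance of $\gamma$, take $R=I_d$ and write $g_i=g_{e_i}$. If $f$ or $q/\gamma$ is bounded, then
$$L(p)-\mathrm{KL}(q\|p)=\mathbb E_qf-\mathrm{KL}(q\|\gamma).$$

(a) For $\psi\in C^1$, take $q=(1+\psi(x_1)-\int\psi\varphi)\gamma\in\mathcal P_{\rm prod}$. Then $\mathbb E_qf=\int g_1\psi\varphi$ and $\mathrm{KL}(q\|\gamma)\le\chi^2(q\|\gamma)\le\int\psi^2\varphi$. Measurable $\psi$ follow by bounded almost-everywhere approximation.

(b) Let $q\in\mathcal P_{\rm prod}$ have $K=\mathrm{KL}(q\|\gamma)<\infty$, and put $\eta_i=q_i-\varphi$. Pinsker's inequality gives $\|\eta_i\|_1\le\min\{2,\sqrt{2K}\}$. Expand $q=\bigotimes_i(\varphi+\eta_i)$. A term with $j\ge2$ factors $\eta_i$ contributes at most $\|f\|_\infty2^{j-1}K$ to $\mathbb E_qf$. Together these terms contribute at most $\|f\|_\infty3^dK/2\le K/2$. By the Gibbs variational inequality,
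$$\mathbb E_qf-K\le\sum_i\Big(\int g_iq_i-\tfrac12\mathrm{KL}(q_i\|\varphi)\Big)\le\frac12\sum_i\log\int e^{2g_i}\varphi\le2\sum_i\int g_i^2\varphi .$$
The last step uses $\int g_i\varphi=0$ and $e^u\le1+u+u^2$ for $|u|\le1$. Finally, $|f|\le1/9$ gives $e^f\ge1+f+f^2/3$, so $L\ge\log(1+V/3)\ge V/4$. ∎

## Appendix B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Constants in this proof depend only on $(d,s,c,m)$. We have $L(p)\le C$, and $f$ and its derivatives up to order $s$ are bounded by $C(1+|x|^m)$. Put $a=(d-1)/2$, and let $H^t$ denote the usual $L^2$ Sobolev space on $\mathbb R^d$.

**Part (a).** We prove the bound for the larger quantity
$$V^*=\int f^2(1+|x|^2)^m\,\gamma .$$
Since $|g_\theta\varphi|\le C$, Lemma 2.1(a) applies to $\psi=\varepsilon g_\theta\varphi$ for a constant $\varepsilon\in(0,1]$. It gives $\Delta(R\#p)\ge\frac\varepsilon2\int(g_\theta\varphi)^2$ for the first row $\theta$ of $R$. Average over $R$, and use (1), Plancherel's theorem and polar coordinates:
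$$\|\mu\|_{H^{-a}}^2\le C\int|\hat\mu(\xi)|^2|\xi|^{1-d}\,d\xi\le C\bar\Delta .\tag{3}$$
Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^d$.

Suppose first that $s\ge a$, so that $\kappa=1/2$. For $\rho\ge1$, the function $\chi(x/\rho)f(x)(1+|x|^2)^m$ has $H^a$ norm at most $C\rho^C$. Pairing it with $\mu$ and estimating the remaining Gaussian tail gives
$$V^*\le C\rho^C\big(\bar\Delta^{1/2}+e^{-\rho^2/2}\big).$$
Take $\rho^2=\log(e+1/\bar\Delta)$, or let $\rho\to\infty$ if $\bar\Delta=0$.

Suppose next that $s<a$, so that $\kappa=s/(s+a)<1/2$. For $z\in\mathbb Z^d$, let $\mu_z=\chi(\cdot-z)\mu$. Multiplication by translates of $\chi$ is uniformly bounded on $H^{-a}$. Hence
$$\|\mu_z\|_{H^{-a}}^2\le C\bar\Delta,\qquad\|\mu_z\|_{H^s}^2\le Ce^{-|z|^2+C|z|}.$$
The interpolation inequality $\|\mu_z\|_{L^2}\le\|\mu_z\|_{H^{-a}}^\kappa\|\mu_z\|_{H^s}^{1-\kappa}$ now yields
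$$V^*\le C\sum_ze^{|z|^2/2+C|z|}\|\mu_z\|_{L^2}^2\le C\bar\Delta^\kappa\sum_ze^{-(1/2-\kappa)|z|^2+C|z|}\le C\bar\Delta^\kappa .$$

**Part (b).** It suffices to show $L\le CV^*$. Since $L\le C$, we may assume $V^*\le1/2$. From $p=e^{f-L}\gamma$ and Chebyshev's inequality,
$$p(f\le1)\ge e^{-1-L}\gamma(|f|\le1)\ge1/C.$$
Apply the Poincaré inequality to $\psi=\min\{1,(f-1)_+\}$:
$$p(f\le1)\,p(f\ge2)\le\mathrm{Var}_p\psi\le ce^2\int_{\{1<f<2\}}|\nabla f|^2\gamma\le CV^* .$$
Therefore $L\le e^L-1=\mathbb E_\gamma[e^f-1-f]\le CV+e^Lp(f\ge2)\le CV^*$.

**Part (c).** We take $p_n\propto e^{f_n}\gamma$, where $\mathbb E_\gamma f_n=0$, $\|f_n\|_\infty\to0$, and the derivatives of $f_n$ up to order $s$ are bounded by $C(d,s)(1+|x|^s)$. For large $c$ and $n$, these densities lie in $\mathcal S(s,c,m)$. Their Poincaré constants are at most $e^{2\|f_n\|_\infty}$, by comparison with $\gamma$. Lemma 2.1(b) gives $L\ge V/4$, so it suffices to bound $V$ from below. Positivity of $\delta_n$ then follows from (a).

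*Radial oscillations, for $d>2s+1$.* Let $f_n$ be $n^{-s}\cos(n|x|^2/2)$ minus its mean. For every unit $\theta$,
$$\big|\mathbb E_\gamma[e^{in|x|^2/2}\mid\theta^\top x]\big|=(1+n^2)^{-(d-1)/4}.$$
Lemma 2.1(b) gives $\delta_n\le Cn^{-2s-d+1}$. Since $V(p_n)\sim n^{-2s}/2$, we obtain $V(p_n)\ge\delta_n^\kappa/C$.

*Angular oscillations, for $d\le2s+1$.* Let $y=(x_1,x_2)$, $\tau=n^{-1/2}\le1/2$ and $\lambda=1/\tau-1$. Put
$$u(x)=\mathrm{Re}\,(x_1+ix_2)^n\,e^{-\lambda|y|^2/2},\qquad S^2=n!\,\lambda^{-n}.$$
We have $\sup_{r\ge0}r^je^{-\lambda r^2/2}\le(j!\,\lambda^{-j})^{1/2}$. Using this for $|j-n|\le s$ shows that $u$ and its derivatives up to order $s$ are bounded by $n^CS$. Set $f_n=n^{-A}u/S$, with $A=A(s)$ so large that $f_n\to0$ in $C^s$. In polar coordinates,
$$\mathbb E_\gamma u=0,\qquad\mathbb E_\gamma u^2=\frac{n!}4\Big(\frac\tau{1-\tau/2}\Big)^{n+1}.$$
It follows that
$$V(p_n)\ge n^{-C}\Big(\frac{1-\tau}{1-\tau/2}\Big)^n\ge n^{-C}e^{-\sqrt n/2-1}.\tag{4}$$

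Let $\varphi_\tau$ be the $\mathcal N(0,\tau)$ density. Then
$$u(x)\varphi(x_1)\varphi(x_2)=\tau(-\tau)^n\,\mathrm{Re}\,(\partial_1+i\partial_2)^n\big[\varphi_\tau(x_1)\varphi_\tau(x_2)\big].$$
For $\theta=(\cos\phi,\sin\phi,0,\dots,0)$, projecting gives
$$\mathbb E_\gamma[u\mid\theta^\top x=t]\,\varphi(t)=\tau(-\tau)^n\cos(n\phi)\,\varphi_\tau^{(n)}(t).$$
Cramér's inequality for the monic Hermite polynomials states that $|\mathrm{He}_n(v)|\le1.09\sqrt{n!}\,e^{v^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). It bounds the last display in absolute value by $C(n!\,\tau^n)^{1/2}e^{-t^2/(4\tau)}$. Hence
$$\big\|\mathbb E_\gamma[u\mid\theta^\top x]\big\|_{L^2(\gamma)}^2\le Cn!\,\tau^n .$$
For general $\theta$, the variable $\theta^\top x$ is a multiple of a projection of $y$ plus noise independent of $y$. The same bound then holds by conditional Jensen.

Lemma 2.1(b) now gives $\delta_n\le C(1-\tau)^n\le Ce^{-\sqrt n}$. In particular $n\le C\log^2(e+1/\delta_n)$, and (4) proves the claim. ∎

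### B.2 Proof of Theorem 3.2

Suppose no such polynomial exists, and let $p$ be stationary for all $R\in\mathcal R$. Apply Lemma 2.1(a) with $\psi=\varepsilon\,\mathrm{sign}\,g_\theta$ and let $\varepsilon\to0$. This shows that $g_\theta=0$ for every row $\theta$ of every $R\in\mathcal R$.

Since $f_+^2\le2e^f$, we have $f_+\in L^2(\gamma)$. By Cauchy–Schwarz, $f_+\gamma$ has all exponential moments. The measure $f_-\gamma$ has the same projections as $f_+\gamma$ on the $d$ rows of any one $R\in\mathcal R$. It therefore has all exponential moments too, and $\hat\mu$ is entire.

For each $n\ge0$, the homogeneous polynomial $\theta\mapsto\int(\theta^\top x)^n\,d\mu$ vanishes on all the rows, and hence identically. Thus $\hat\mu=0$, so $f=0$ and $p=\gamma$.

Conversely, let a nonzero real homogeneous polynomial $P$ vanish on all the rows. Take a nonzero $\chi\in C_c^\infty$, and put $f=\varepsilon P(\nabla)\chi/\gamma$ and $p\propto e^f\gamma$. The Fourier transform of $f\gamma$ is a nonzero multiple of $P\hat\chi$. It is not identically zero, but it vanishes on the line through each row. Hence $f\ne0$, $\mathbb E_\gamma f=0$, and $g_\theta=0$ for every row $\theta$. For small $\varepsilon$, the density $p$ is strongly log-concave, and Lemma 2.1(b) gives $\Delta(R\#p)=0$ on $\mathcal R$. ∎

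## Appendix C Proofs for Section 4

### C.1 Proof of Proposition 4.1

Telescoping the losses, as in Chen and Liu (2025), gives $\mathbb E\sum_k\bar\Delta(p^{(k)})\le L_0$ for either rotation rule. Hence $\bar\Delta(p^{(k)})\to0$ almost surely.

Let $\mu_k=(\log(p^{(k)}/\gamma)+L_k)\gamma$. Apply Lemma 2.1(a) to $p^{(k)}$ with $\psi=\varepsilon\,\mathrm{sign}\,g_\theta$, average over $R$, and use (1). For $0<\varepsilon\le1/4$ this gives
$$\mathbb E_\theta\sup_t|\hat\mu_k(t\theta)|\le\mathbb E_\theta\int|g_\theta|\varphi\le\varepsilon+\bar\Delta(p^{(k)})/\varepsilon .$$
By Fourier inversion in polar coordinates, $|\int\chi\,d\mu_k|\le C_\chi(\varepsilon+\bar\Delta(p^{(k)})/\varepsilon)$ for every $\chi\in C_c^\infty$. So $\mu_k\to0$ as distributions. Dividing by $\gamma$ gives the first limit, and differentiating gives the second. ∎

### C.2 Proof of Theorem 4.2

In this section $C$ and $c$ denote positive constants depending only on the fixed function $h$.

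Let $B\in\mathbb R^{2\times d}$ have columns of norm at most one, let $\rho\ge1$, and put $\sigma=\sqrt\Lambda\,\rho$. A density $e^{-U}$ is *of type $(B,\rho)$* if the following hold.

- **(T1)** $U=\frac12N(Y)^2+W$ for continuous $Y,W$ with $|Y(x)-Bx|\le\rho$ and $|W(x)|\le\sigma(\sigma+|x|)$.
- **(T2)** $L(e^{-U})\le1/8$, and $\|Y\|_{L^2(q)}\le\rho/\Lambda^2$ for every $q$ with $\mathrm{KL}(q\|e^{-U})\le1/8$.
- **(T3)** $U\in C^1$, and $|\nabla U(x)|\le e^{K(1+|x|)}$ for some finite $K$.

Define $B_0$ by $B_0(y,z)=y/\Lambda$. If $R_k$ has rows $\theta_{k,i}$, define recursively
$$b_{k,i}=B_{k-1}\theta_{k,i},\qquad a_{k,i}=N(b_{k,i}),\qquad B_k=\Big(\frac{b_{k,1}}{a_{k,1}},\dots,\frac{b_{k,d}}{a_{k,d}}\Big),\tag{5}$$
and put $\beta_k=\min_i|b_{k,i}|$ and $A_k=\max_ia_{k,i}$. These quantities depend only on the rotations. By induction, almost surely every $B_k$ has rank two and every $\beta_k$ is positive.

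We deduce the theorem from Lemmas C.1 and C.2, which are stated and proved afterwards.

*Proof of Theorem 4.2.* **The initial type.** Take $Y=B_0x$. Since $|Y|\le N(Y)\le|y|$, there is $K=K(d,\alpha,Q)$ such that, for all $M$,
$$K^{-1}e^{-N(Y)^2/2-|x|}\le p(x)\le Ke^{-N(Y)^2/2},\qquad\mathbb E_pe^{|Y|^2/4}\le K .$$
If $\mathrm{KL}(q\|p)\le1/8$, the Gibbs inequality gives $\frac14\mathbb E_q|Y|^2\le\frac18+\log K$. Together with (2), this shows that $p$ is of type $(B_0,\rho_0)$ for some $\rho_0$ independent of $M$.

Lemma C.1 now applies inductively. It proves (a) and gives
$$|F_{k,i}(t)-t/a_{k,i}|\le\rho_k\quad\text{for all }t,\qquad\rho_k=(d/\beta_k)^C\sqrt\Lambda\,\rho_{k-1}.\tag{6}$$
By Lemma C.2, almost surely
$$\limsup_k\frac1k\log\rho_k\le\frac d2+C\log d,\qquad\liminf_k\frac1k\sum_{j<k}\log A_j\ge d-C\log d .$$
For large $d$, the random variable
$$Z_1=\sup_{k\ge1}\frac{2^ke^{kd/4}\rho_k}{\prod_{j<k}A_j}$$
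is therefore finite almost surely. It does not depend on $M$.

**Escape of one point.** Fix $x\neq0$, and let $x_0=x$ and $x_k=T_k^{-1}(x)=F_k^{-1}(R_kx_{k-1})$. Put $\zeta_k=\min_i|\theta_{k,i}^\top x_{k-1}|/|x_{k-1}|$, using $e_1$ in place of $x_{k-1}$ if the latter is zero. Since $R_k$ is independent of the past, the $\zeta_k$ are i.i.d., with the law of $\min_i|u_i|$ for $u$ uniform on the sphere. For $d\ge3$ we have $\mathbb P(|u_1|\le t)\le\sqrt d\,t$, so a union bound gives
$$\mathbb E\log\big(1/\min_i|u_i|\big)\le1+\tfrac32\log d .\tag{7}$$
For large $d$, the strong law shows that $Z_2=\sup_{k\ge1}e^{-kd/4}/\prod_{j\le k}\zeta_j$ is finite almost surely. Its law depends on neither $x$ nor $M$.

Applying (6) to the coordinate that attains $A_k$ gives
$$|x_k|\ge A_k(\zeta_k|x_{k-1}|-\rho_k).$$
Suppose $|x|\ge Z_1Z_2$. If $|x_{k-1}|\ge|x|\prod_{j<k}(A_j\zeta_j/2)$, then the definitions of $Z_1,Z_2$ give $\zeta_k|x_{k-1}|\ge2\rho_k$, and so $|x_k|\ge A_k\zeta_k|x_{k-1}|/2$. By induction these inequalities hold for all $k$. In particular $|x_{k-1}|\ge2\rho_k\to\infty$. Hence, for $|x|\ge t$,
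$$\mathbb P(x\notin\mathcal E)\le\omega(t):=\mathbb P(Z_1>\sqrt t)+\mathbb P(Z_2>\sqrt t).$$
The function $\omega$ does not depend on $M$ and tends to zero as $t\to\infty$.

**Escape of mass.** By Fubini's theorem,
$$\mathbb E\,p\big(\{|x|\ge t\}\setminus\mathcal E\big)\le\omega(t)\,p(|x|\ge t).\tag{8}$$
Since $p(|x|\ge t)>0$, this implies $\mathbb P(p(\mathcal E)=0)\le\omega(t)$ for every $t$. So $p(\mathcal E)>0$ almost surely.

For every ball $\mathcal B$, we have $\limsup_kp^{(k)}(\mathcal B)\le1-p(\mathcal E)$, which rules out tight subsequences. Invariance of total variation and the data-processing inequality give
$$\mathrm{TV}(q^{(k)},p)\ge\gamma(\mathcal B)-p^{(k)}(\mathcal B),\qquad L_k\ge\gamma(\mathcal B)\log\frac{\gamma(\mathcal B)}{p^{(k)}(\mathcal B)}+\gamma(\mathcal B^c)\log\gamma(\mathcal B^c).$$
Letting $k\to\infty$ and then $\mathcal B\uparrow\mathbb R^d$ proves (b). For (c), take $t=M/2$ in (8), note that $p(|x|\ge M/2)\to\alpha$, and apply Markov's inequality. ∎

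**Lemma C.1 (One MFVI step).** *Let $p$ be of type $(B,\rho)$, and let $R\in O(d)$ have rows $\theta_i$. Put $b_i=B\theta_i$ and $a_i=N(b_i)$, and suppose $\beta=\min_i|b_i|>0$. Set*
$$B'=(b_1/a_1,\dots,b_d/a_d),\qquad\rho'=(d/\beta)^C\sqrt\Lambda\,\rho .$$
*Then the MFVI problem for $R\#p$ has a minimizer in $\mathcal P_{\rm prod}$. For every minimizer $F\#\gamma$, we have $|F_i(t)-t/a_i|\le\rho'$ for all $i,t$, and $F^{-1}\#R\#p$ is of type $(B',\rho')$.*

*Proof.* Since $\sum_i|b_i|^2\le d$, we have $\beta\le1$ and $\beta\le a_i\le\Lambda\sqrt d$. The letter $P$ denotes a factor $(d/\beta)^C$, where $C$ may increase from line to line. Powers of $\Lambda$ are always displayed. Note that $|\log a_i|\le P$, because $\log\Lambda=d$.

We first record two estimates for $N$. With $\ell=1+d\|h'\|_\infty\le P$ and $y\ne0$,
$$|N(y+\xi)-N(y)|\le\min\Big\{\ell\Lambda|\xi|,\ \ \frac{4\ell N(y)|\xi|+2\ell^2\Lambda|\xi|^2}{|y|}\Big\}.\tag{9}$$
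Indeed, $|\nabla\log N(y)|\le\ell/|y|$ and $N(y)\le\Lambda|y|$, so $N$ is $\ell\Lambda$-Lipschitz. This is the first bound, and it implies the second when $|\xi|>|y|/(2\ell)$. Otherwise $|\log N(y+\xi)-\log N(y)|\le2\ell|\xi|/|y|\le1$, which again gives the second bound.

Replace $U,Y,W$ by their compositions with $R^\top$. Then $R\#p=e^{-U}$ and $|Y(x)-\sum_ix_ib_i|\le\rho$.

*Step 1: moments of a minimizer.* Sublevel sets of $\mathrm{KL}(\cdot\|e^{-U})$ are weakly compact, and product measures form a weakly closed set. So there is a minimizer $q$ among all product probability measures. Fix any such $q$, let $X\sim q$, and write $\|\cdot\|_j$ for the $L^j(q)$ norm.

Both $q$ and $\gamma$ have KL divergence at most $1/8$ from $e^{-U}$. By Pinsker's inequality, $\mathrm{TV}(q,\gamma)\le1/2$, so $\mathbb P(|X_i|\le2)\ge1/4$.

Let $j\in\{2,4\}$, and suppose $\|Y\|_j<\infty$. Then $S=\sum_iX_ib_i$ lies in $L^j$, and so does each of its independent summands. We have
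$$(X_i-\mathbb EX_i)b_i=\mathbb E[S-\mathbb ES\mid X_i],\qquad|\mathbb EX_i|\le2+2\|X_i-\mathbb EX_i\|_2,$$
where the inequality comes from $\mathbb P(|X_i|\le2)\ge1/4$. Consequently,
$$\|X\|_j\le P(\rho+\|Y\|_j),\qquad j=2,4.\tag{10}$$
By (T2), $\|X\|_2\le P\rho$.

*Step 2: the mean-field equation.* Fix $i$, and write $a=a_i$ and $b=b_i$. Define
$$u(v)=\mathbb E\,U(v,X_{-i}),\qquad\xi(v)=Y(v,X_{-i})-vb,\qquad n(v)=\|N(vb+\xi(v))\|_2,$$
and let $\delta(v)=\big|n(v)-a|v|\big|$. We have $|\xi(v)|\le\rho+\sqrt d\,|X|$. Since $N$ is even and homogeneous, $N(vb)=a|v|$. By (T1) and the Lipschitz bound for $N$,
$$|u(v)-\tfrac12n(v)^2|\le P\sigma(\sigma+|v|),\qquad\delta(v)\le P\Lambda\rho.\tag{11}$$
Thus $e^{-u}$ has Gaussian tails.

The entropies $H_j=-\int q_j\log q_j$ are at most $\log(\sqrt{2\pi e}\,\|X\|_2)\le P\rho$. They are finite, because $\mathrm{KL}(q\|e^{-U})=\mathbb EU-\sum_jH_j$ is finite. Minimizing over the $i$-th marginal with the others fixed forces $q_i=e^{c_i-u}$, where
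$$c_i=\mathbb EU-H_i=\mathrm{KL}(q\|e^{-U})+\sum_{j\ne i}H_j .$$
The middle expression is at least $\mathbb EW-P\rho\ge-P\sigma^2$, and the last is at most $P\rho$. So $|c_i|\le P\sigma^2$, and
$$\Big|\log\frac{q_i(v)}{a\varphi(av)}\Big|\le\delta(v)\big(\delta(v)+a|v|\big)+P\sigma(\sigma+|v|).\tag{12}$$

All marginals of $q$ have Gaussian tails. By (T3), we may therefore differentiate $u$ under the expectation, and $u'$ is continuous with at most exponential growth. Hence $q\in\mathcal P_{\rm prod}$. It follows that the minimizers over $\mathcal P_{\rm prod}$ are exactly the minimizers over all product measures. Write $q=F\#\gamma$.

*Step 3: the Jacobian.* By (11), the right side of (12) is at most $r(r+a|v|)$ for all $v$, with $r=P\Lambda\rho$. Lemma C.3 below gives
$$|aF_i(t)-t|\le9r.\tag{13}$$
Insert (12) and (13) into $F_i'(t)=\varphi(t)/q_i(F_i(t))$ to obtain
$$|\log F_i'(t)|\le Cr(r+|t|).\tag{14}$$

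*Step 4: the displacement.* By (13), $\|X\|_8\le P\Lambda\rho$, and hence $\|Y\|_8\le P\Lambda\rho$. Hölder's inequality and (T2) give
$$\|Y\|_4\le\|Y\|_2^{1/3}\|Y\|_8^{2/3}\le P\rho .$$
By (10), $\|\xi(v)\|_4\le P\rho$ for all $v$. The second bound in (9) now shows that, for $|v|\ge\sigma$,
$$\delta(v)\le Pa\rho+P\Lambda\rho^2/|v|\le Pa\sigma .$$
Here we used $\Lambda\rho^2=\sigma^2$ and $a\ge\beta$. So, with $r'=Pa\sigma$, the right side of (12) is at most $r'(r'+a|v|)$ whenever $a|v|\ge r'$. A second application of Lemma C.3 gives
$$|F_i(t)-t/a_i|\le P\sigma.\tag{15}$$

*Step 5: the new type.* The new potential is $\frac12N(\widetilde Y)^2+\widetilde W$, where
$$\widetilde Y=Y\circ F,\qquad\widetilde W(x)=W(F(x))-\sum_i\log F_i'(x_i).$$
By (15), $|\widetilde Y(x)-B'x|\le P\sqrt\Lambda\,\rho$ and $|F(x)|\le P(\sigma+|x|)$. By (14),
$$|\widetilde W(x)|\le P\Lambda\rho\,(P\Lambda\rho+|x|).$$
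The columns of $B'$ have norm at most one. So (T1) holds with $\rho'=P\sqrt\Lambda\,\rho$ and $\sigma'=\sqrt\Lambda\,\rho'$.

Condition (T2) follows from monotonicity of the loss, invariance of KL under $F$, and $\rho'\ge\rho$. For (T3), note that $F_i$ grows at most linearly and $F_i'$ at most exponentially, and that $(\log F_i')'(t)=-t+u'(F_i(t))F_i'(t)$. ∎

**Lemma C.2 (The matrix chain).** *For all sufficiently large $d$, the recursion (5) almost surely satisfies*
$$\limsup_n\frac1n\sum_{k\le n}\log\frac1{\beta_k}\le C\log d,\qquad\liminf_n\frac1n\sum_{k\le n}\log A_k\ge d-C\log d .$$

*Proof.* Angles are taken modulo $\pi$. Let $w(\phi)=\Lambda^{-2h(\phi)}$. For $k\ge1$, a column of $B_k$ with angle $\phi$ has squared length $w(\phi)$. Put $D_k=\det(B_kB_k^\top)/d^2$.

Fix $k\ge2$. Let $\lambda_1\ge\lambda_2>0$ be the singular values of $B_{k-1}$, and let $\varepsilon=\lambda_2/\lambda_1$. Then
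$$\Lambda^{-2}\le\lambda_1^2\le d,\qquad D_{k-1}=\varepsilon^2\lambda_1^4/d^2\le\varepsilon^2.\tag{16}$$
Choose singular vectors measurably, with the left pair positively oriented. Let $\phi_0$ be the angle of the first left singular vector, and let $u,u'$ be the images under $R_k$ of the two right singular vectors. The pair $(u,u')$ is a uniform orthonormal pair independent of the past. The vector $b_{k,i}$ has length at least $\lambda_1|u_i|$ and angle
$$\phi_i=\phi_0+\arctan(\varepsilon\tau_i),\qquad\tau_i=u_i'/u_i .$$
By the Cauchy–Binet formula,
$$D_k=d^{-2}\sum_{i<j}w(\phi_i)w(\phi_j)\sin^2(\phi_i-\phi_j).\tag{17}$$

*Good steps.* Call step $k$ *good* if the empirical law of $\tau_1,\dots,\tau_d$ differs from the standard Cauchy law by at most $\eta$ on every interval. The absolute constant $\eta>0$ is fixed below. These events are i.i.d., and each fails with probability at most $C_\eta e^{-c_\eta d}$.

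To see the last claim, generate $(u,u')$ by Gram–Schmidt from independent standard Gaussian vectors $G,G'$. Then
$$\tau_i=\frac{|G|}{|G'-\varrho G|}\Big(\frac{G_i'}{G_i}-\varrho\Big),\qquad\varrho=\frac{G^\top G'}{|G|^2}.$$
The ratios $G_i'/G_i$ are i.i.d. Cauchy. Outside an exponentially small event, the prefactor and $\varrho$ are within any fixed tolerance of $1$ and $0$. The Dvoretzky–Kiefer–Wolfowitz inequality finishes the estimate.

For Cauchy $\tau$, the angle $\arctan(\varepsilon\tau)$ has density at least $\varepsilon/\pi$. So at a good step,
$$\text{every arc of length }\pi/8\text{ contains at least }(\varepsilon/8-2\eta)d\text{ of the }\phi_i.\tag{18}$$
We claim that there is an absolute constant $c_0>0$ such that, at every good step,
$$D_k\ge2\min\{D_{k-1},c_0\}.\tag{19}$$
Let $K\ge6$ be a large absolute constant, and put $\varepsilon_0=1/(2K)$.

*The case $\varepsilon\le\varepsilon_0$.* Let $\vartheta=\arctan(2\varepsilon)$ and $w_*=\max_{|\phi-\phi_0|\le\vartheta}w(\phi)$. The number $\lambda_1^2$ is the sum of the squared components of the columns of $B_{k-1}$ in direction $\phi_0$. Columns at angle greater than $\vartheta$ from $\phi_0$ contribute at most $\lambda_2^2/(2\varepsilon)^2=\lambda_1^2/4$. Hence $\lambda_1^2\le\frac43dw_*$, and
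$$D_{k-1}\le2\varepsilon^2w_*^2 .$$

For one choice of sign, $w(\phi_0\pm t)\ge w_*$ for all $t\in[\vartheta,\pi/4]$. Indeed, by symmetry assume $\phi_0\in[0,\pi/2]$. The minus sign then works, because $h$ is nondecreasing on $[-\pi/4,\pi/2]$ and symmetric about $\pi/2$.

With this sign, keep in (17) only the pairs with $\pm\tau_i\in[2,3]$ and $\pm\tau_j\in[K,2K]$. If $\eta$ is small in terms of $K$, there are at least $cd^2/K$ such pairs, with $c$ independent of $K$. For each of them both weights are at least $w_*$, and
$$\sin^2(\phi_i-\phi_j)=\frac{\varepsilon^2(\tau_i-\tau_j)^2}{(1+\varepsilon^2\tau_i^2)(1+\varepsilon^2\tau_j^2)}\ge\frac{\varepsilon^2K^2}{16}.$$
So $D_k\ge cK\varepsilon^2w_*^2/16$. Fix $K$ so that $cK/16\ge4$. Then $D_k\ge2D_{k-1}$.

*The case $\varepsilon>\varepsilon_0$.* Require $\eta\le\varepsilon_0/32$. By (18), each of the arcs $\pm[\pi/8,\pi/4]$ contains at least $\varepsilon_0d/16$ angles, and $w=1$ on both. So (17) gives $D_k\ge\frac12(\varepsilon_0/16)^2=:2c_0$. This proves (19). We now fix $\eta$ to satisfy the preceding requirements and also $2\eta<\sqrt{c_0}/8$.

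*Regular steps.* Call step $k$ *regular* if it is good and $D_{k-1}\ge c_0$. At any step, $a_{k,i}\le\Lambda\sqrt d$ implies $B_kB_k^\top\succeq B_{k-1}B_{k-1}^\top/(\Lambda^2d)$. Hence $D_k\ge e^{-5d}D_{k-1}$.

Consider the sequence $\log\min\{D_k,2c_0\}$, which is bounded above. It falls by at most $5d$ at a step that is not good. By (19), it never falls at a good step, and it rises by at least $\log2$ at a good step that is not regular. By the strong law, the steps that are not regular almost surely have upper density at most
$$(1+5d/\log2)\,Ce^{-cd}\le1/d$$
for large $d$.

At a regular step, (16) gives $\varepsilon\ge\sqrt{c_0}$, and $\lambda_1\ge1$ for large $d$. By (18), some $\phi_i$ lies in $[3\pi/8,\pi/2]$, where $h=1$. Therefore, at every step $k\ge2$,
$$\log\frac1{\beta_k}\le\log\frac1{\min_i|u_i|}+d\,\mathbf 1\{k\text{ not regular}\},\qquad\log A_k\ge\log\beta_k+d\,\mathbf 1\{k\text{ regular}\}.$$
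Averaging over $k$ and using (7) with the strong law proves the lemma. ∎

**Lemma C.3.** *Let $q$ be a positive continuous density on $\mathbb R$, and let $F$ be the increasing map with $F\#\varphi=q$. Let $a,r>0$, and suppose that*
$$\Big|\log\frac{q(v)}{a\varphi(av)}\Big|\le r(r+a|v|)\qquad\text{whenever }a|v|\ge r .$$
*Then $|aF(t)-t|\le9r$ for all $t$.*

*Proof.* By scaling, take $a=1$. For $v\ge3r$, the hypothesis gives $\varphi(v+3r)\le q(v)\le\varphi(v-3r)$. Integrating over $[v,\infty)$ yields $|F^{-1}(v)-v|\le3r$. The same bound holds for $v\le-3r$. By monotonicity, $|F^{-1}(v)|\le6r$ for $|v|\le3r$. Hence $|F^{-1}(v)-v|\le9r$ everywhere. ∎
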